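# The Sample Cost of Compositional Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan et al. (2025) show that, for additive energy distributions, $O(m)$ random combinations of $m$ binary attributes determine the Bayes classifier on all $2^m$ combinations. Their guarantee assumes unlimited data from each observed combination. We determine its cost in samples. Suppose each attribute changes the energy by at most $2\beta$, there are $e^{\kappa m}$ possible inputs, and $e^{Rm}$ combinations are observed. We prove that the minimax sample complexity is $\exp(m[\kappa+\Delta(R,\kappa)]+o(m))$ for an explicit function $\Delta$. On large input spaces, $\Delta$ is the sphere-packing exponent of a binary symmetric channel. Observing only polynomially many combinations then multiplies the sample size by $(\cosh\beta)^{m+o(m)}$, and the exponential overhead disappears exactly when $R$ reaches the channel capacity. Even polynomially many inputs can force a superpolynomial sample size. The lower bounds allow adaptively chosen combinations, while random ones attain the upper bounds.

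## 1 Introduction

The promise of compositional generalization is a saving in data. A model that understands each attribute of a scene should not need examples of every combination of attributes. Mahajan et al. (2025) prove a strong result of this kind. They assume that the energy of an input is a sum of $m$ terms, one for each $d$-valued attribute. Their method, compositional risk minimization (CRM), then extrapolates to the discrete affine hull of the observed combinations, which are called *groups*. This hull is the whole grid after $O(md+d\log d)$ random groups.

That result counts groups and takes the training posterior as known exactly. We ask how far it can be strengthened into a guarantee that also counts samples. We study a favorable case, with binary attributes, bounded energy gaps, an exactly additive model, and error averaged over test groups.

We make two contributions.

- *A lower bound for every learner.* Saving groups can cost exponentially many samples. Below an explicit sample size, no method predicts even one attribute appreciably better than chance. This holds even when the affine hull is full, so that CRM with unlimited data is Bayes optimal.
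- *A matching upper bound.* The exponent of the lower bound is exact at every rate of groups. The upper bound applies to arbitrary input spaces and classes of bounded additive energy models.

## 2 Problem Setting

### 2.1 Bounded Additive Energies

Groups are vectors $z\in\mathcal Z=\{-1,1\}^m$, and $U$ is the uniform distribution on $\mathcal Z$. We write $z^{\oplus i}$ for $z$ with coordinate $i$ flipped.

An additive energy distribution (AED) has the form $p(x|z)\propto\exp(-\sum_iE_i(x,z_i))$. We call it *$\beta$-bounded* if $|E_i(x,1)-E_i(x,-1)|\le2\beta$ for all $x$ and $i$. Equivalently,

$$p(x|z)=\mu(x)\exp\big(\langle z,h(x)\rangle-B(z)\big),\qquad \|h(x)\|_\infty\le\beta,$$

where $\mu$ is a positive probability density. The normalizer satisfies $|B(z)|\le\beta m$ and $|B(z)-B(z^{\oplus i})|\le2\beta$.

Let $K\le\infty$ be the number of possible inputs. A finite model becomes a full-support model on Euclidean space if each input is replaced by a fixed positive density on one cell of a partition. Our lower bounds therefore apply in the setting of Mahajan et al.

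Throughout, $\beta>0$ is fixed, $m$ is sufficiently large, and logarithms are natural. The letter $C$ denotes constants that depend only on $\beta$ unless stated otherwise.

### 2.2 Learning from Few Groups

A learner with budget $(s,n)$ makes $n$ requests. In each it names a group $z$, possibly depending on earlier answers, and receives a fresh sample from $p(\cdot|z)$. It may name at most $s$ distinct groups. This includes the *random design*, in which $z^1,\dots,z^s$ are drawn independently from $U$ and each request picks one of them uniformly.

The test distribution $Q$ draws $z\sim U$ and $x\sim p(\cdot|z)$. Its input marginal is $q(x)$ and its posterior is $q(z|x)$. The loss of a predictor $\hat q$ is

$$\mathcal L(\hat q)=\mathbb E_{x\sim q}\,\mathrm{TV}\big(\hat q(\cdot|x),q(\cdot|x)\big).$$

The plug-in classifier for the label $y=z_1$ has error at most $2\mathcal L(\hat q)$ above the Bayes error. We prove lower bounds for predicting $y$ and upper bounds for $\mathcal L$, so both apply to either task.

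## 3 The Trade-off between Groups and Samples

### 3.1 The Overhead Exponent

For $t\in[0,1]$, let

$$I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad \psi(t)=\beta t-I(t).$$

Let $\tau$ be the inverse of $I$, with $\tau(r)=1$ for $r\ge\log2$. Since $I'=\operatorname{artanh}$, the concave function $\psi$ has its maximum $\log\cosh\beta$ at $t=\tanh\beta$. Define

$$\Psi(r)=\max_{I(t)\le r}\psi(t)=\psi\big(\min\{\tau(r),\tanh\beta\}\big),\qquad \Delta(R,\kappa)=\big(\Psi(\kappa)-\Psi(R)\big)_+ .$$

The function $\Psi$ increases strictly from $0$ to $\log\cosh\beta$ on $[0,R_\beta]$, where $R_\beta=I(\tanh\beta)$, and is constant afterwards. From $I''\ge1$ and $\psi'\le\beta$ we get

$$0\le\Psi(r+\delta)-\Psi(r)\le\beta\sqrt{2\delta}.\tag{1}$$

### 3.2 Lower Bound

**Theorem 1.** *Let $K\ge m^3$ be even, let $s\ge1$, and put $\Delta=\Delta(\frac{\log s}m,\frac{\log K}m)$. There is a family of $2^{K/2}$ $\beta$-bounded AEDs on $K$ inputs, each with Bayes error $1/(1+e^{2\beta})$ for $y$, with the following properties.*

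*(a) Suppose $n\le K\exp(m\Delta-C\sqrt{m\log m})$. Every learner with budget $(s,n)$ has expected test error at least $\frac12-\frac Cm$ on some member of the family.*

*(b) Suppose $n\le\exp(m\Delta-C\sqrt{m\log m})$. For every fixed set of $s$ groups, there are two members such that every learner making $n$ requests from these groups has expected test error at least $\frac12-\frac Cm$ on one of them.*

*Proof sketch:* The input reveals a codeword correlated with $(z_2,\dots,z_m)$, together with a noisy copy of $y$ whose sign depends on the codeword. The learner must see a codeword to learn its sign. Test inputs are spread over the code. Each group is close to few codewords, and it produces a distant one with probability at most about $e^{-m\Delta}$. The full proof is in Appendix A.1.

### 3.3 Matching Upper Bound

Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. A class $\mathcal P$ has *complexity* $D\ge1$ if there are at most $e^D$ conditional distributions such that every member of $\mathcal P$ is within $H$-distance $e^{-m^2}$ of one of them, in all groups simultaneously. For a finite class we can take $D=\max\{1,\log|\mathcal P|\}$. With no limit on groups, $O(D)$ samples from $Q$ give any fixed loss, by (T3) in the appendix.

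**Theorem 2.** *Let $\mathcal P$ be a class of $\beta$-bounded AEDs of complexity $D$ on a space of $K\le\infty$ inputs. Under the random design, there is an estimator with $\sup_{P\in\mathcal P}\mathbb E\,\mathcal L\to0$ as $m\to\infty$ in each of the following cases.*

*(a) $m+1\le s\le2^m$ and $n\ge Ds\exp\big(m\Psi(\tfrac{\log K}m)+C\sqrt{m\log m}\big)$.*

*(b) $s\ge e^{Rm}$, $K\le e^{\kappa m}$ and $n\ge De^{m(\Delta(R,\kappa)+\varepsilon)}$, where $R,\varepsilon>0$ and $\kappa\in(0,\infty]$ are fixed.*

*Proof sketch:* Part (b) has two steps. First, in every bounded AED, most test inputs are reasonably likely under some training groups. To locate these groups, we add noise to the group that generated the input. We tune the noise to how informative that input is.

Second, we must control the normalizers. Mahajan et al. use one affine combination of groups for all $x$, so the unknown normalizers contribute only a constant. Here different inputs are informed by different groups, and that argument no longer applies. We show instead that, if two models nearly agree on the training distribution, the difference of their normalizers is locally close to affine. A Fourier argument then makes it globally close to affine. The full proof is in Appendices A.2 and A.3.

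Fix $0<\epsilon_0<\frac14\tanh\beta$. Let $n^\star(s,K)$ be the least $n$ for which some learner with budget $(s,n)$ has $\mathbb E\,\mathcal L\le\epsilon_0$ on every $\beta$-bounded AED with input space $\{1,\dots,K\}$.

**Theorem 3.** *Let $s\ge m+1$ and let $K$ be even. If $\frac1m\log s\to R\in[0,\infty)$ and $\frac1m\log K\to\kappa\in(0,\infty)$, then*

$$\frac1m\log n^\star(s,K)\longrightarrow\kappa+\Delta(R,\kappa).$$

*Moreover, for every $\alpha>1$ there is an integer $\alpha'$ such that, whenever $m+1\le s\le m^\alpha$,*

$$n^\star(s,2m^{\alpha'})=\exp\big(\Theta(\sqrt{m\log m})\big).$$

The term $\kappa$ is the cost of learning with no limit on groups, so $\Delta$ is the cost of extrapolation. In the second statement, polynomially many samples would suffice without the limit on groups.

### 3.4 Consequences for CRM

**How many groups remove the overhead?** We have $\Delta(R,\kappa)=0$ exactly when $R\ge\min\{\kappa,R_\beta\}$. The number $R_\beta$ is the capacity of the binary symmetric channel with crossover probability $1/(1+e^{2\beta})$. For $R\le R_\beta\le\kappa$, direct calculation gives

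$$\Delta(R,\kappa)=\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1-\tau(R)}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac1{1+e^{2\beta}}\big)\Big).$$

This is the sphere-packing exponent of that channel (Shannon et al., 1967).

**How large is the overhead?** Take $e^{2\beta}=9$, so that our examples have Bayes error 10%, and let $\kappa\ge R_\beta$. Identification needs $O(m)$ groups. With that many, the sample size is multiplied by $(5/3)^{m+o(m)}$. Removing the exponential factor takes about $1.44^m$ groups.

**Would a better bias estimate help?** CRM estimates the normalizers of unseen groups from training data. In the family of Theorem 1, all normalizers and the test input distribution are known in advance. Neither exact normalizers nor unlabeled test data can therefore avoid the bound.

## 4 The Estimator

The estimator of Theorem 2 fits $p(x|z)$ in three steps.

1. Keep the members of $\mathcal P$ that the training groups *cover*, as defined in Appendix A.3. Coverage depends only on the candidate model and the groups.
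2. Among these, choose a model that is close to the training distribution in Hellinger distance, using the Le Cam–Birgé estimator. If none remains, choose arbitrarily.
3. Return the posterior of this model under the uniform prior on groups.

The first step guards against models that fit the sample but put their test mass on inputs that the training groups almost never produce.

## 5 Related Works

**Compositional generalization.** The model and the identification theory are due to Mahajan et al. (2025), the closest earlier work. Dong and Ma (2023) and Lachapelle et al. (2023) prove extrapolation results for additive predictors and decoders. Soiffer et al. (2026) argue, through analysis and experiments on diffusion models, that estimation error in low-density regions defeats compositional generation. Our lower bound uses the same mechanism in classification. Sevi and Laulainen (2026) prove minimax bounds that arise from non-identifiability, whereas ours hold for identifiable models. We know of no earlier sharp trade-off between groups and samples for AEDs.

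**Domain generalization.** Ben-David and Urner (2012) prove lower bounds for domain adaptation in terms of the size of the input space. Dwork et al. (2025) characterize how many random domains a learner needs. These results do not address additive energies, for which $m+1$ domains suffice given enough samples.

**Information theory.** A threshold at the mutual information is familiar from soft covering (Han and Verdú, 1993). Liu et al. (2017) and Merhav (2026) study the regime below that threshold. There the channel is given, while ours is worst-case and must be learned. Our hard instance is a version of Derrida's (1981) random energy model. The entropy argument in Lemma 1 is in the style of the image-size bounds of Ahlswede et al. (1976). The passage from local to global affine structure is inspired by agreement tests such as that of Dinur and Steurer (2014).

## 6 Conclusion

Additive energies reduce the number of groups needed for identification from exponential to linear. In the worst case, this saving multiplies the sample size by exactly $e^{m\Delta+o(m)}$. A polynomial sample guarantee for CRM with $O(m)$ groups therefore needs assumptions beyond additivity and boundedness.

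**Limitations.** The lower bounds apply to CRM, but the upper bounds use a different and computationally inefficient estimator. We do not know whether CRM itself attains $\Delta$. Theorem 1 extends to every even $d$ by merging attribute values into two halves, but we determine the exact exponent only for $d=2$. Finally, Theorem 2 is sharp as a bound on $n/D$ over all classes. We leave open whether its exponential factor is necessary under the random design when $D$ is polynomial in $m$. Theorem 1(b) does not settle this, because its two models depend on the groups.

## A Proofs

For $\rho\in[0,1]$, *$\rho$-noise* flips each coordinate independently with probability $(1-\rho)/2$. Let $T_\rho F(z)$ be the mean of $F$ after applying $\rho$-noise to $z$. We use the standard Chernoff, McDiarmid, symmetrization and contraction inequalities, and the following four results.

**(T1) Mrs. Gerber's lemma** (Wyner and Ziv, 1973). Let $\pi$ be a distribution on $\mathcal Z$ and $\pi'$ its image under $\rho$-noise. If $\mathrm{KL}(\pi\|U)\le mI(t)$, then $\mathrm{KL}(\pi'\|U)\le mI(\rho t)$.

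**(T2) Reverse hypercontractivity** (Borell, 1982; Mossel et al., 2006). If $F,G\ge0$, $0<\eta<1$ and $0\le\rho\le1-\eta$, then $\mathbb E_U[G\,T_\rho F]\ge(\mathbb E_UF^\eta\cdot\mathbb E_UG^\eta)^{1/\eta}$.

**(T3) Le Cam–Birgé estimation** (Birgé, 1983; Polyanskiy and Wu, 2025, Ch. 32). Suppose a set of distributions is covered by $e^D$ Hellinger balls of radius $\delta$, where $D\ge1$. There is an estimator with values in the set which, given $n$ independent samples from any member, has $\mathbb EH^2\le C_0(\delta^2+D/n)$. The constant $C_0$ is absolute.

**(T4) Least singular value** (Rudelson and Vershynin, 2008). An $N\times N$ matrix of independent uniform signs has least singular value at most $\delta N^{-1/2}$ with probability at most $C_0\delta+c_0^N$. The constants $C_0$ and $c_0<1$ are absolute.

### A.1 Proof for Theorem 1: Lower Bound

We may assume $s\le2^m$. Put $m'=m-1$, $N=K/2$, and

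$$r_1=\frac{\log(sm^3)}{m'},\qquad r_2=\frac1{m'}\log\frac N{8m^2},\qquad \Delta'=\Delta(r_1,r_2).$$

By (1), $m'\Delta'\ge m\Delta-C\sqrt{m\log m}$. It therefore suffices to prove (a) for $n\le Nm^{-4}e^{m'\Delta'}$ and (b) for $n\le m^{-2}e^{m'\Delta'}$.

Let $u=\min\{\tau(r_2),\tanh\beta\}$ and $v=\tau(r_1)$. If $\Delta'>0$, then $v<u$, $I(v)=r_1<r_2$ and $\Delta'=\psi(u)-\psi(v)$.

**The code.** For $0\le t\le\tanh\beta$, let $\phi_t(j)=\min\{1,e^{\beta(j-tm')}\}$. With $\gamma=\operatorname{artanh}t\le\beta$ we have $\phi_t(j)\le e^{\gamma(j-tm')}$. Hence, for fixed $a\in\{\pm1\}^{m'}$ and uniform $c\in\{\pm1\}^{m'}$,

$$\mathbb E\,\phi_t(\langle c,a\rangle)\le e^{-m'I(t)}.\tag{2}$$

We also have $\Pr(\langle c,a\rangle>um'-2)\ge e^{-m'I(u)}/m$. To see this, take the attainable value $j\in(um'-2,um']$. If $j\ge0$, it has probability at least $e^{-m'I(j/m')}/(m'+1)$, by the usual bound on binomial coefficients. If $j<0$, the event has probability at least $1/2$.

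Draw $c_1,\dots,c_N$ independently and uniformly. We claim that, with positive probability, every $a$ satisfies

$$\#\{k:\langle c_k,a\rangle>um'-2\}\ge\frac N{2m}e^{-m'I(u)}\ge1,\tag{3}$$

and, when $\Delta'>0$,

$$\sum_k\phi_v(\langle c_k,a\rangle)\le2Ne^{-m'I(v)}=\frac{2N}{sm^3}.\tag{4}$$

Indeed, $Ne^{-m'I(u)}/m\ge8m$ in (3), and $Ne^{-m'I(v)}\ge8m^2$ in (4). By Chernoff's bounds, each inequality fails for a given $a$ with probability at most $e^{-m}$. A union bound proves the claim. Fix such a code.

**The models.** Write $z=(y,a)$ and $x=(k,\xi)\in\{1,\dots,N\}\times\{\pm1\}$. For $\theta\in\{\pm1\}^N$, define

$$p_\theta(k,\xi|y,a)=\frac{e^{\beta\langle c_k,a\rangle}}{W(a)}\cdot\frac{e^{\beta\theta_k\xi y}}{2\cosh\beta},\qquad W(a)=\sum_ke^{\beta\langle c_k,a\rangle}.$$

This is a $\beta$-bounded AED with $h(k,\xi)=\beta(\theta_k\xi,c_k)$. The Bayes classifier is $\theta_k\xi$, and its error is $1/(1+e^{2\beta})$. By (3),

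$$W(a)\ge\frac{Ne^{m'\psi(u)}}{2me^{2\beta}}\ge e^{\beta(um'-2)}.\tag{5}$$

The test probability $q(k)$ of index $k$ does not depend on $\theta$, and

$$q(k)\le Cm^2/N.\tag{6}$$

If $u=\tanh\beta$, this follows from (5) and $\mathbb E_ae^{\beta\langle c_k,a\rangle}=e^{m'\psi(u)}$. Otherwise $I(u)=r_2$. In that case (5) gives $p(k|a)\le e^{2\beta}\phi_u(\langle c_k,a\rangle)$, and averaging over $a$ with (2) gives (6).

Suppose $\Delta'>0$. Call $k$ *near* $a$ if $\langle c_k,a\rangle\ge vm'$. By (4), any $s$ groups have at most $2N/m^3$ near indices in total. By (4) and (5), every $a$ satisfies

$$\Pr(k\text{ is not near }a\mid a)\le\frac{e^{\beta vm'}\cdot2Ne^{-m'I(v)}}{W(a)}\le Cme^{-m'\Delta'}.\tag{7}$$

**Part (a).** Draw $\theta$ uniformly. The expected number of distinct indices that the learner sees is at most $CN/m^3$. For $\Delta'=0$ this follows from $n\le N/m^4$. For $\Delta'>0$ it follows from the count of near indices and from (7), applied to each request conditionally on the past.

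By (6), the test index has been seen with probability at most $C/m$. The likelihood of the learner's transcript involves $\theta_k$ only for seen $k$, so the other signs are uniform given the transcript. At an unseen test index, $y$ is therefore uniform given the transcript and $(k,\xi)$. The error averaged over $\theta$ is at least $\frac12-\frac Cm$.

**Part (b).** Let $\mathcal N$ be the set of indices near one of the fixed groups. If $\Delta'=0$, then $n=0$ and we take $\mathcal N=\emptyset$. Set $\theta_k=1$ on $\mathcal N$, and give all other indices one common uniform sign. This defines two models.

By (6) and (7), with probability at least $1-C/m$ every training index lies in $\mathcal N$ and the test index does not. On this event the common sign is uniform given the transcript, so the error is $1/2$. ∎

### A.2 Locating Informative Groups

For a model $P$, let $f(x,z)=p(x|z)/q(x)$. This is the density of $Q$ with respect to $q\otimes U$. The next lemma pairs a test input $X$ with a group $Z'$. Given $X$, this group is spread out enough to be represented among $e^{Rm}$ random groups, yet $X$ remains reasonably likely under it.

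**Lemma 1.** *Let $P$ be a $\beta$-bounded AED with $K\le e^{\kappa m}$ inputs. Let $R\ge0$, $0<\eta\le\frac12$ and $1\le\lambda\le m$. There is a pair $(X,Z')$ with $X\sim q$ whose density $w>0$ with respect to $q\otimes U$ has the following properties. Here $C$ depends only on $\beta$ and $\eta$.*

*(i) $w(x,z^{\oplus i})\le(2/\eta)\,w(x,z)$ for all $x,z,i$.*

*(ii) For every $F:\mathcal Z\to[0,1]$,*

$$\Big(\frac{\mathbb E_UF}{m+1}\Big)^{1/\eta}\le\mathbb EF(Z')\le(m+1)\,\mathbb E_UF.$$

*(iii) With probability at least $1-Cme^{-\lambda}$,*

$$\log w(X,Z')\le(1-\eta)Rm+C\sqrt{\lambda m},$$

$$\log\frac{w(X,Z')}{f(X,Z')}\le m\Delta(R,\kappa)+\eta\beta\tau(R)m+C\sqrt{\lambda m}.$$

*If $R=0$, then $w\equiv1$.*

*Proof.* Draw $(X,Z)\sim Q$. Put $\imath=\log f(X,Z)$ and $L=\max\{0,\lceil\imath\rceil\}$. Since $f\le2^m$, the level $L$ lies in $\{0,\dots,m\}$. Set

$$v=\tau(R),\qquad t_l=\tau\Big(\frac{l+\lambda}m\Big),\qquad\rho_l=(1-\eta)\min\{1,v/t_l\}.$$

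Obtain $Z'$ by applying $\rho_L$-noise to $Z$. If $R=0$, every $\rho_l$ vanishes and $w\equiv1$.

Property (i) holds for each noise kernel, because $(1+\rho_l)/(1-\rho_l)\le2/\eta$. It therefore holds for their mixtures.

For (ii), let $G_l(z)=\Pr(L=l\mid Z=z)$. Then $\mathbb EF(Z')=\sum_l\mathbb E_U[G_lT_{\rho_l}F]$, and $G_l\le1$ gives the upper bound. Some $l$ has $\mathbb E_UG_l\ge1/(m+1)$. Applying (T2) to this term, with $F^\eta\ge F$ and $G_l^\eta\ge G_l$, gives the lower bound.

For (iii), we show that each of the following five statements fails with probability at most $Cme^{-\lambda}$. We use that every set $\mathcal E$ of pairs $(x,z)$ satisfies

$$Q(\mathcal E\cap\{L=l\})\le e^l\,(q\otimes U)(\mathcal E).\tag{8}$$

1. $-\lambda\le\imath\le\kappa m+\lambda$.

   We have $Q(f<e^{-\lambda})\le e^{-\lambda}$. For finite $K$ we have $f(x,z)\le1/q(x)$, and the inputs with $q(x)<e^{-\lambda}/K$ have total mass at most $e^{-\lambda}$.

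2. $\langle Z,h(X)\rangle\le\beta mt_L$.

   This is automatic on levels with $t_l=1$. On the other levels, Chernoff's bound gives $U\{z:\langle z,h(x)\rangle>\beta mt_l\}\le e^{-mI(t_l)}=e^{-l-\lambda}$ for every $x$. Apply (8) and sum over $l$.

3. $\big(T_{\rho_L}\log w(X,\cdot)\big)(Z)\le mI(\rho_Lt_L)$.

   Fix $x$ and $l$, and let $A=\{z:(T_{\rho_l}\log w(x,\cdot))(z)>mI(\rho_lt_l)\}$. If $A$ is nonempty, let $\pi$ be uniform on $A$ and let $\pi'$ be its image under $\rho_l$-noise. Since $\mathbb E_Uw(x,\cdot)=1$, Gibbs' inequality gives
   $$\mathrm{KL}(\pi'\|U)\ge\mathbb E_{\pi'}\log w(x,\cdot)>mI(\rho_lt_l).$$
   By (T1), $-\log U(A)>mI(t_l)$. This is impossible if $t_l=1$, and otherwise gives $U(A)<e^{-l-\lambda}$. Apply (8) again.

4. Given $(X,Z)$, both $\log w(X,Z')$ and $\langle Z',h(X)\rangle$ are within $C\sqrt{\lambda m}$ of their conditional means.

   This follows from McDiarmid's inequality and (i). The second mean is $\rho_L\langle Z,h(X)\rangle$.

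5. Both $B(Z)$ and $B(Z')$ are within $C\sqrt{\lambda m}$ of $\mathbb E_UB$.

   This follows from McDiarmid's inequality under $U$ and the upper bound in (ii).

Assume all five statements, and write $t=t_L$ and $\rho=\rho_L$. By 3 and 4,

$$\log w(X,Z')\le mI(\rho t)+C\sqrt{\lambda m}.$$

Since $\rho t=(1-\eta)\min\{t,v\}$ and $I$ is convex, $I(\rho t)\le(1-\eta)R$. This proves the first bound in (iii).

Statement 1 gives $\imath\ge L-1-\lambda\ge mI(t)-3\lambda$, and hence also $I(t)\le\kappa+3\lambda/m$. By additivity and statements 2, 4 and 5,

$$\begin{aligned}\log f(X,Z')&=\imath+\langle Z'-Z,h(X)\rangle-B(Z')+B(Z)\\&\ge mI(t)-(1-\rho)\beta mt-C\sqrt{\lambda m}.\end{aligned}$$

Therefore $\log(w/f)(X,Z')\le m[\psi(t)-\psi(\rho t)]+C\sqrt{\lambda m}$. Because $I$ is increasing, $\psi(\rho t)\ge\psi(\min\{t,v\})-\eta\beta v$. Finally,

$$\psi(t)-\psi(\min\{t,v\})\le\Delta(R,\kappa+3\lambda/m).$$

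Indeed, the left side is nonpositive if $t\le v$ or $v\ge\tanh\beta$. Otherwise $\psi(v)=\Psi(R)$ and $\psi(t)\le\Psi(\kappa+3\lambda/m)$. Now (1) gives the second bound in (iii). ∎

### A.3 Proof for Theorem 2: Upper Bound

Write $\mathbb E_S$ for the average over the training groups $z^1,\dots,z^s$. For two $\beta$-bounded models $P$ and $P'$, define

$$r(x,z)=\log\frac{p'(x|z)}{p(x|z)}=g_x(z)-b(z),$$

where $b=B'-B$ and

$$g_x(z)=\log\frac{\mu'(x)}{\mu(x)}+\langle z,h'(x)-h(x)\rangle.$$

Each $g_x$ is affine in $z$. The squared Hellinger distance between the two training distributions is $H_S^2=\mathbb E_SH^2(p(\cdot|z),p'(\cdot|z))$. Since $(1-e^{r/2})^2\ge\frac17\min\{1,r^2\}$,

$$\mathbb E_S\mathbb E_q\big[f\min\{1,r^2\}\big]\le7H_S^2.\tag{9}$$

**Lemma 2.** *Let $\delta<1$. Suppose that, for some function $\bar g$ on $\mathcal Z$, the set $A=\{x:\|g_x-\bar g\|_\infty\le\delta\}$ has mass at least $1-\delta$ under both $q$ and $q'$. Then the posterior of $P'$ has loss at most $8\delta$ under $P$.*

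*Proof.* For each $z$, the ratio $p'(x|z)/p(x|z)$ is constant on $A$ up to factors $e^{\pm\delta}$. The two distributions conditioned on $A$ are thus within $1-e^{-2\delta}\le2\delta$ in total variation. Removing the conditioning and averaging over $z$ gives $\mathrm{TV}(Q,Q')\le4\delta$. The loss is at most $\mathrm{TV}(Q,Q')+\mathrm{TV}(q,q')\le8\delta$. ∎

In both parts we condition on the training groups and apply (T3) to the covered members of $\mathcal P$. Call the result $P'$. Whenever the true model $P$ is covered,

$$\mathbb E[H_S^2\mid z^1,\dots,z^s]\le C_0\big(e^{-2m^2}+D/n\big).\tag{10}$$

Since $\mathcal L\le1$, it suffices to show that $\mathcal L=o(1)$ with probability $1-o(1)$.

#### Part (a)

Apply Lemma 1 with $R=0$, $\eta=\frac12$ and $\lambda=4\log m$. It gives $(q\otimes U)(f<1/\Lambda)\le Cm^{-3}$, where

$$\Lambda=\exp\big(m\Psi(\tfrac{\log K}m)+C\sqrt{m\log m}\big).$$

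Call a model *covered* if $q\{x:\min_{j\le m+1}f(x,z^j)<1/\Lambda\}\le1/m$. By Markov's inequality, $P$ is covered with probability $1-O(1/m)$. If the constant in the theorem is large enough, (10) gives $H_S^2\le1/(s\Lambda m^8)$ with probability $1-o(1)$.

On this event, (9) and Markov's inequality give $\max_{j\le m+1}|r(x,z^j)|\le m^{-3}$ outside a set of $q$-mass $1/m+7/m^2$. The same holds under $q'$, because $P'$ is covered.

Consider the matrix with rows $(1,z^j)$ for $j\le m+1$. Multiplying its rows by independent signs gives a matrix of independent signs with the same singular values. By (T4), its least singular value is at least $1/m$ with probability $1-o(1)$. Every affine function $\varphi$ then satisfies

$$\|\varphi\|_\infty\le m(m+1)\max_{j\le m+1}|\varphi(z^j)|.$$

Let $\bar g$ be the affine function that agrees with $b$ on $z^1,\dots,z^{m+1}$. Taking $\varphi=g_x-\bar g$ shows that Lemma 2 applies with $\delta=2/m$. ∎

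#### Part (b)

Call a quantity *negligible* if it is at most $e^{-cm}$ for all large $m$, where $c>0$ and the threshold on $m$ depend only on $\beta,R,\kappa,\varepsilon$. Negligibility is preserved by polynomial factors and by fixed positive powers.

Fix $0<\eta\le\frac12$ with $\eta\beta\le\varepsilon/4$. Apply Lemma 1 with $\lambda=\gamma m$, where $\gamma\in(0,1]$ is fixed so that $C\sqrt\gamma\le\min\{\varepsilon/4,\eta R/2\}$. Put

$$\Gamma=e^{(1-\eta/2)Rm},\qquad\Lambda=e^{m(\Delta(R,\kappa)+\varepsilon/2)},$$

$$\bar w=w\,\mathbf 1\{w\le\min(\Gamma,\Lambda f)\},\qquad\nu(z)=\mathbb E_q\bar w(x,z).$$

By Lemma 1(iii), the discarded mass $\zeta=\mathbb E_{q\otimes U}(w-\bar w)$ is negligible.

Let $M=8\beta m+1$ and $\omega=m^{-4/\eta}$. For a measurable family $\varphi=(\varphi_x)$ of affine functions with $\|\varphi_x\|_\infty\le M$, define its disagreement at $z$ by

$$\Phi_\varphi(z)=\min_{t\in\mathbb R}\mathbb E_q\big[\bar w(x,z)(\varphi_x(z)-t)^2\big]=\mathbb E_q[\bar w\varphi_x(z)^2]-\frac{(\mathbb E_q[\bar w\varphi_x(z)])^2}{\nu(z)},$$

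with $0/0=0$. Call the model *covered* if the following three conditions hold.

- **(C1)** $\sup_\varphi(\mathbb E_U\Phi_\varphi-\mathbb E_S\Phi_\varphi)\le e^{-\eta Rm/8}$.
- **(C2)** $\mathbb E_q\big|\mathbb E_S\bar w(x,\cdot)-\mathbb E_U\bar w(x,\cdot)\big|\le e^{-\eta Rm/8}$.
- **(C3)** $\mathbb E_S\mathbf 1\{\nu<\omega\}\le m^{-2}$.

**Lemma 3.** *Each fixed model is covered with probability $1-O(1/m)$.*

*Proof.* For every $x$ we have $\mathbb E_U\bar w(x,\cdot)^2\le\Gamma$, and $\sqrt{\Gamma/s}\le e^{-\eta Rm/4}$. The left side of (C2) thus has expectation at most $e^{-\eta Rm/4}$.

For (C1), symmetrize with independent signs $\sigma_j$ and treat the two terms of $\Phi_\varphi$ separately. Put $z_0=1$. For every $x$ and all $0\le i,i'\le m$,

$$\mathbb E\Big|\frac1s\sum_j\sigma_j\bar w(x,z^j)z^j_iz^j_{i'}\Big|\le\sqrt{\Gamma/s}.$$

The coefficients of $\varphi_x$ are bounded by $M$. Expanding $\varphi_x^2$ and moving the supremum inside $\mathbb E_q$ bounds the Rademacher average of the first term by $M^2(m+1)^2\sqrt{\Gamma/s}$.

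For the second term, the map $t\mapsto t^2/\nu(z^j)$ is $2M$-Lipschitz on $|t|\le M\nu(z^j)$. Contraction and the same expansion give the bound $2M^2(m+1)\sqrt{\Gamma/s}$. The left side of (C1) is nonnegative, so Markov's inequality shows that (C1) and (C2) fail with negligible probability.

For (C3), let $F=\mathbf 1\{\nu<\omega\}$. Then $\mathbb EF(Z')\le\omega+\zeta$. Lemma 1(ii) gives $\mathbb E_UF\le(m+1)(\omega+\zeta)^\eta=O(m^{-3})$. Markov's inequality finishes the proof. ∎

**Lemma 4.** *Suppose $P$ is covered and $\Lambda H_S^2\le e^{-\varepsilon m/4}$. Then there are an affine function $\bar g$ and a negligible $\delta$ such that*

$$q\{x:\|g_x-\bar g\|_\infty>\delta\}\le\delta,\qquad\mathbb E_S\big[\mathbf 1\{\nu\ge\omega\}(b-\bar g)^2\big]\le\delta.$$

*Proof.* Both $b$ and the linear part of $g_x$ are bounded by $2\beta m$. Clip the constant term of $g_x$ to $[-4\beta m-1,\,4\beta m+1]$, and call the result $\varphi_x$. Then $\|\varphi_x\|_\infty\le M$ and $\|\varphi_x-b\|_\infty\le M$. If clipping changes $g_x$, then $|g_x-b|\ge1$ and $|\varphi_x-b|\ge1$ everywhere. In all cases $(\varphi_x-b)^2\le M^2\min\{1,r^2\}$. By (9) and $\bar w\le\Lambda f$,

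$$\mathbb E_S\mathbb E_q\big[\bar w\,(\varphi_x-b)^2\big]\ \text{ is negligible.}\tag{11}$$

*Step 1: from training groups to all groups.* By (11), $\mathbb E_S\Phi_\varphi$ is negligible. By (C1), so is $\mathbb E_U\Phi_\varphi$. Let $b^*(z)\in[-M,M]$ attain the minimum that defines $\Phi_\varphi(z)$. Then

$$\mathbb E\big(\varphi_X(Z')-b^*(Z')\big)^2\le\mathbb E_U\Phi_\varphi+4M^2\zeta\tag{12}$$

is negligible.

*Step 2: $b^*$ is nearly affine.* Let $\nabla_iF(z)=\frac12(F(z)-F(z^{\oplus i}))$. By Lemma 1(i), the left side of (12) remains negligible when one or two fixed coordinates of $Z'$ are flipped. For $i\ne i'$, the operator $\nabla_i\nabla_{i'}$ annihilates every $\varphi_x$. Hence $\mathbb E(\nabla_i\nabla_{i'}b^*(Z'))^2$ is negligible.

The lower bound in Lemma 1(ii), applied to $F=(\nabla_i\nabla_{i'}b^*)^2/M^2$, shows that $\mathbb E_U(\nabla_i\nabla_{i'}b^*)^2$ is negligible too. Let $\bar g$ be the part of degree at most one in the Fourier expansion of $b^*$. By Parseval's identity, $\|\bar g\|_\infty\le M\sqrt{m+1}$ and

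$$\mathbb E_U(b^*-\bar g)^2\le\sum_{J\subseteq[m]}\binom{|J|}2\widehat{b^*}(J)^2=\sum_{i<i'}\mathbb E_U(\nabla_i\nabla_{i'}b^*)^2.$$

The right side is negligible.

*Step 3: the functions $\varphi_x$ nearly coincide.* By Step 2, the upper bound in Lemma 1(ii), and (12), the quantity $\mathbb E(\varphi_X(Z')-\bar g(Z'))^2$ is negligible. Every affine $F$ satisfies, for every $z$,

$$\|F\|_\infty\le|F(z)|+\sum_i|F(z)-F(z^{\oplus i})|.$$

Taking $F=\varphi_X-\bar g$ and $z=Z'$, and using Lemma 1(i) again, we find that

$$\mathbb E_q\|\varphi_x-\bar g\|_\infty^2\ \text{ is negligible.}\tag{13}$$

*Step 4: back to the training groups.* We have $\mathbb E_U\bar w(x,\cdot)\le1$, and $\|\varphi_x-\bar g\|_\infty$ is polynomially bounded. So (C2) and (13) show that $\mathbb E_S\mathbb E_q[\bar w\,\|\varphi_x-\bar g\|_\infty^2]$ is negligible. Together with (11), this makes $\mathbb E_S[\nu(b-\bar g)^2]$ negligible. Dividing by $\omega$ proves the second claim.

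By that claim and (C3), some training group has $|b-\bar g|<\frac12$. Consequently, no $x$ with $\|\varphi_x-\bar g\|_\infty<\frac12$ was clipped. The first claim now follows from (13) and Markov's inequality. ∎

We now finish part (b). With probability $1-o(1)$, the following three events hold together.

- The model $P$ is covered, by Lemma 3.
- We have $\Lambda H_S^2\le e^{-\varepsilon m/4}$, by (10) and Markov's inequality.
- The matrix $\mathbb E_S[(1,z)(1,z)^\top]$ has least eigenvalue at least $\frac12$, since its expected squared Frobenius distance from the identity is at most $(m+1)^2/s$.

The estimate $P'$ is covered by construction. Apply Lemma 4 to $(P,P')$ and to $(P',P)$. Exchanging the models changes the signs of $g_x$ and $b$. We obtain affine functions $\bar g$ and $\bar g'$ and a negligible $\delta$ such that

$$q\{x:\|g_x-\bar g\|_\infty>\delta\}\le\delta,\qquad q'\{x:\|g_x-\bar g'\|_\infty>\delta\}\le\delta.$$

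The eigenvalue bound, the second claim of Lemma 4, and (C3) for both models give

$$\frac{\|\bar g-\bar g'\|_\infty^2}{2(m+1)}\le\mathbb E_S(\bar g-\bar g')^2\le4\delta+\frac2{m^2}\|\bar g-\bar g'\|_\infty^2.$$

Thus $\|\bar g-\bar g'\|_\infty$ is negligible, and Lemma 2 shows that the loss is negligible. ∎

### A.4 Proof for Theorem 3: The Exact Exponent

We first bound the complexity of the class of all $\beta$-bounded AEDs on $K$ inputs. Suppose $\|\mu-\mu'\|_1\le\delta$ and $\max_x\|h(x)-h'(x)\|_\infty\le\delta$. In each group, the unnormalized densities differ by at most $(m+1)e^{\beta m}\delta$ in $\ell_1$, and their total masses are at least $e^{-\beta m}$. Hence $H^2\le2(m+1)e^{2\beta m}\delta$. Nets for $\mu$ and $h$ at scale $\delta=e^{-3m^2}$ give $D\le CKm^3$.

For the upper bound, use Theorem 2(a) with $m+1$ groups if $R=0$. If $R>0$, use Theorem 2(b) with a slightly smaller $R$ and a slightly larger $\kappa$, and apply (1).

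For the lower bound, a learner with $\mathbb E\,\mathcal L\le\epsilon_0$ has expected error at most

$$\frac1{1+e^{2\beta}}+2\epsilon_0=\frac12-\frac12\tanh\beta+2\epsilon_0<\frac12$$

on the family of Theorem 1. Part (a) of that theorem and (1) give the matching exponent.

Finally, $\Psi(r)=(1+o(1))\beta\sqrt{2r}$ as $r\to0$. For $s\le m^\alpha$ and $K=2m^{\alpha'}$, Theorem 1(a) therefore gives

$$\log n^\star\ge\Big(\beta\sqrt2\,\big(\sqrt{\alpha'}-\sqrt\alpha\big)-C-o(1)\Big)\sqrt{m\log m}.$$

The coefficient is positive once $\alpha'$ is large enough. Theorem 2(a) with $m+1$ groups gives $\log n^\star=O(\sqrt{m\log m})$. ∎
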